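# The MIN PFS problem and the number of linear submodels of a chaotic time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Fitting a piecewise linear autoregressive model within a tolerance $\varepsilon$ amounts to partitioning a linear system into a minimum number of feasible subsystems (MIN PFS). We ask how this number grows as $\varepsilon\to0$ when the prediction order is unlimited. The data are noise-free, and the submodels have a bias term and unrestricted coefficients. For every polynomial map of degree $q\ge2$ of a compact interval into itself, $\exp\big((2+o(1))\sqrt{\ln q\,\ln(1/\varepsilon)}\big)$ submodels suffice. For sufficiently long typical orbits of the Chebyshev maps, which include the fully chaotic logistic map, that many are also necessary. For these maps we determine the logarithmic asymptotics, uniformly in the order, of both the minimum partition and the largest feasible subsystem. For bounded polynomial recurrences of order $d$, such as the Hénon map, $\exp(O(\ln^{d/(d+1)}(1/\varepsilon)))$ submodels fit all but any prescribed positive fraction of a long series.*

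## 1 Introduction

Piecewise linear autoregressive models are a standard description of nonlinear signals [8]. Amaldi and Mattavelli [1] cast their estimation as the MIN PFS problem, in which each observation gives a linear equation to be met within a tolerance $\varepsilon$, and each feasible subsystem gives a submodel. For a chaotic Hénon series, with the prediction order fixed at two, they observe that the number of submodels rises steeply as $\varepsilon$ decreases.

The order, however, is also at the modeler's disposal. Past observations are nonlinear functions of the state, so every additional lag gives a linear submodel one more function with which to imitate the dynamics. *How many submodels does a chaotic series need when memory is free?* It is not even clear that this number must tend to infinity. To our knowledge the question has not been considered.

Local linear prediction of chaotic series goes back at least to Farmer and Sidorowich [3], and entropy is known to limit the prediction horizon [9]. Such results do not bound the MIN PFS optimum from below, since a feasible subsystem may collect observations from all over the state space.

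The closest earlier work concerns the sets on which a trigonometric polynomial is small. For the logistic map and order $n$, Nazarov's form of Turán's lemma [4] shows that one submodel fits at most a fraction $C\varepsilon^{1/(2n+2)}$ of the data. This says nothing for large $n$. Estimates independent of the number of terms originate in Zygmund's work on lacunary series [10] and were made quantitative in [4]. For Rademacher Fourier series, Nazarov, Nishry and Sodin [5] obtained bounds of the form $\exp(-c\ln^{1/6}(1/\varepsilon))$. Estimates of this kind control the largest feasible subsystem. As we shall see, even the best possible one gives the wrong constant in the exponent of the minimum partition.

In Section 2 we define the quantities of interest. In Section 3 we prove an upper bound for all polynomial interval maps. In Section 4 we show that, on a logarithmic scale, it is asymptotically exact for typical orbits of Chebyshev maps at every order. Section 5 treats the Hénon map and other recurrences when a small fraction of the data may be discarded. Section 6 collects limitations and open questions.

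## 2 From MIN PFS to the tolerance curve of a time series

Given a bounded series $y_0,y_1,\dots$, an order $n$ and a tolerance $\varepsilon>0$, consider the $p$ pairs of complementary inequalities

$$\Big|\,y_t-x_0-\sum_{j=1}^n x_jy_{t-j}\Big|\le\varepsilon,\qquad n\le t<n+p, \tag{1}$$

in the unknown $\mathbf x\in\mathbf R^{n+1}$.

> MIN PFS [1]: Partition the pairs (1) into as few feasible subsystems as possible.

The optimum is nondecreasing in $p$, and it is bounded because constant submodels are allowed. We denote its eventual value by $N_n(\varepsilon)$. Since a submodel can be padded with zeros, $N_n(\varepsilon)$ is nonincreasing in $n$.

For a map of degree $q\ge2$ we put $L=\log_q(1/\varepsilon)$, $M=\sqrt L$ and

$$\Phi_n=\min_{1\le v\le n+1}\Big(v+\frac Lv\Big),\qquad \Psi_n=\min_{1\le v\le n+1}\Big(v+\frac L{2v}\Big),$$

where $v$ is an integer. We always have $\Phi_n\ge2M$ and $\Psi_n\ge\sqrt2M$, with equality up to $O(1)$ when $n\ge M$. Throughout, $D$ denotes differentiation.

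## 3 An upper bound for polynomial maps

**Theorem 1** *Let $T$ be a real polynomial of degree $q\ge2$ that maps $[-1,1]$ into itself, and let $y_t=T(y_{t-1})$ with $y_0\in[-1,1]$. There is an absolute constant $C$ such that, for all $n\ge0$ and $0<\varepsilon\le1/2$,*

$$N_n(\varepsilon)\le C\,q^n\,\varepsilon^{-1/(n+1)}\ln(q^n/\varepsilon).$$

*Consequently $\log_qN_n(\varepsilon)\le\Phi_n+O(\ln L)$ as $\varepsilon\to0$, uniformly in $n$.*

PROOF As functions of $s=y_{t-n}$, the regressors are $\varphi_0=1$ and the iterates $\varphi_k=T^{k-1}$, $1\le k\le n$. The target is $\psi=T^n$. The $\varphi_k$ have distinct degrees, so the Wronskians $W_k=W(\varphi_0,\dots,\varphi_k)$ are nonzero polynomials of degree less than $q^k$. Put $W_{-1}=1$ and $r_k=W_k'/W_k-W_{k-1}'/W_{k-1}$. By the classical factorization [6], the kernel of

$$\mathcal L=(D-r_n)\cdots(D-r_0)$$

on an interval free of zeros of the $W_k$ is the span of $\varphi_0,\dots,\varphi_n$.

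Let $Z$ be the multiset of complex zeros of $s\,W_0\cdots W_n\,(\psi-2)$, so that $|Z|\le3q^n$. Put $\sigma(s)=\sum_{z\in Z}|s-z|^{-1}$. Fix $s\in[-1,1]\setminus Z$ and let $\rho=1/(2\sigma(s))\le1/2$. On the disc $|\zeta-s|\le\rho$ we have

$$\tfrac23\sigma(s)\le\sigma(\zeta)\le1/\rho. \tag{2}$$

Hence $|r_k|\le1/\rho$ and $|\psi'/(\psi-2)|\le1/\rho$ on this disc. The latter bound gives $|\psi|\le3e+2<11$.

Apply the factors of $\mathcal L$ one at a time, shrinking the radius by $\rho/(2n+2)$ at each step. Cauchy's estimate gives $|\mathcal L\psi|\le11((2n+3)/\rho)^{n+1}$ for $|\zeta-s|\le\rho/2$. Now solve $\mathcal LR=\mathcal L\psi$ on $[s-\rho/2,s+\rho/2]$ by $n+1$ successive integrations, with zero initial values at $s$. Each integrating factor is at most $e^{1/2}<2$, so

$$|R(\zeta)|\le\frac{11}{(n+1)!}\Big(\frac{2(2n+3)|\zeta-s|}{\rho}\Big)^{n+1}\le\Big(\frac{200|\zeta-s|}\rho\Big)^{n+1}.$$

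The function $\psi-R$ is a real element of the kernel, that is, a submodel. Its error is at most $\varepsilon$ on $J(s)=[s-\lambda\rho,s+\lambda\rho]$, where $\lambda=\varepsilon^{1/(n+1)}/200$.

Let $\ell=\varepsilon q^{-2n}$. Cover the points of $[-1,1]$ at distance at least $\ell$ from $Z$ by finitely many of their intervals $J(s)$, with no point in more than two. By (2), the integral of $\sigma$ over each interval is at least $2\lambda/3$. The intervals lie in $[-2,2]$ at distance at least $\ell/2$ from $Z$, so the integral over their union is $O(|Z|\ln(1/\ell))$. Their number is therefore $O(|Z|\lambda^{-1}\ln(1/\ell))$.

The rest of $[-1,1]$ is covered by $|Z|$ subintervals of length at most $2\ell$. A constant submodel suffices on each, because $|\psi'|\le q^{2n}$ by Markov's inequality. This proves the first claim. For the second, use the order $v-1$, where $v\le M+1$ attains $\Phi_n$. ∎

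Note that the submodel is selected by comparing $y_{t-n}$ with fixed thresholds. The construction is thus a threshold autoregressive model in the sense of [8].

## 4 Exact asymptotics for Chebyshev maps

The Chebyshev map $T_q(\cos\omega)=\cos q\omega$ generates the series $y_t=\cos(q^t\omega)$. We call the series *typical* if $q^t\omega$ is equidistributed modulo $2\pi$, which holds for almost every $\omega$. Up to an affine change of variable, $T_2$ is the logistic map $z\mapsto4z(1-z)$. It is also the Hénon map with parameters $(a,b)=(2,0)$.

Let $\mu_n(\varepsilon)$ be the limit, as $p\to\infty$, of the fraction of the pairs (1) contained in a largest feasible subsystem.

**Theorem 2** *Fix $q\ge2$ and a typical series of $T_q$. As $\varepsilon\to0$, uniformly in $n\ge1$,*

$$\log_qN_n(\varepsilon)=\big(1+O(L^{-1/8})\big)\Phi_n,\qquad \log_q\frac1{\mu_n(\varepsilon)}=\big(1+O(L^{-1/8})\big)\Psi_n.$$

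*In particular,*

$$\min_nN_n(\varepsilon)=\exp\Big((2+o(1))\sqrt{\ln q\,\ln(1/\varepsilon)}\Big).$$

*For sufficiently large $p$, the lower bound on the number of subsystems remains valid if half of the pairs may be discarded.*

The idea is to classify points by the order $v$ to which the prediction error nearly vanishes. Near such a point the error stays below $\varepsilon$ over a length of about $q^{-L/v}$. We show that, whatever the number of lags, these points occur with frequency at most about $q^{-v/2}$. Inside a large set that does not depend on the submodel, the frequency drops to about $q^{-v}$.

In this section $\varepsilon$ is small enough in terms of $q$, and $C$ denotes constants depending only on $q$.

### 4.1 Reduction to trigonometric polynomials

The error of a submodel at time $t$ is $f(q^t\omega)$, where

$$f(\theta)=\cos\theta-x_0-\sum_{j=1}^nx_j\cos(\theta/q^j).$$

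We call $f$ a *residual* and put $E=\{\theta\in\mathbf R:|f(\theta)|\le\varepsilon\}$. The *density* of a periodic set is its normalized measure over a period.

The set $E$ has at most $4q^n$ boundary points per period $2\pi q^n$. By equidistribution, the fraction of pairs satisfied by $\mathbf x$ therefore tends to $\operatorname{dens}E$, uniformly in $\mathbf x$. The same holds for unions of any fixed number of such sets. In particular, the limit $\mu_n(\varepsilon)$ exists and equals $\sup_f\operatorname{dens}E$.

Let $\mathcal F_j$ be the space of real trigonometric polynomials with frequencies in $\{0\}\cup\{\pm q^{-l}:l\ge j\}$, and put $K=33L$.

### 4.2 Estimates independent of the order

We use two classical facts, both with absolute constants.

**(F1)** [4, Chapter 1] If $P$ is a nonzero polynomial of degree $m$, the subset of the unit circle where $|P'/P|>y$ has length at most $Cm/y$.

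**(F2)** [7, §3.9] Let $g$ be analytic on $|z-z_0|\le r$, with $g(z_0)\ne0$ and $|g|\le e^A|g(z_0)|$ there, where $A>1$. Then $|g'(z)/g(z)-\sum_\zeta(z-\zeta)^{-1}|\le CA/r$ for $|z-z_0|\le r/4$, where $\zeta$ runs over the zeros with $|\zeta-z_0|\le r/2$.

The first lemma borrows Nazarov's device [4] of removing frequencies one at a time.

**Lemma 1** *Let $0\ne g\in\mathcal F_0$. For all $\theta$ outside a periodic set of density at most $C\varepsilon^3$:*

*(a) $g(\theta)\neq0$, and $|g(\theta+z)|\le e^{CL^2}|g(\theta)|$ for all complex $z$ with $|z|\le16\pi$;*

*(b) if $g$ is a residual of order $n$ and $|g(\theta)|\le1$, then $|g^{(k)}(\theta)|\ge1/(CL)$ for some $k\le\min(K,2n+2)$.*

PROOF Let $z_0,\dots,z_{2n+2}$ be the list $i,-i,i/q,-i/q,\dots,i/q^n,-i/q^n,0$, where in (a) we take $n$ large enough to include all frequencies of $g$. Put $g_0=g$ and $g_{k+1}=(D-z_k)g_k$.

The frequencies of $g_k$ have modulus at most $q^{-\lfloor k/2\rfloor}$. Write $g_k$ as an exponential times a polynomial in $e^{i\theta/q^n}$. Then (F1) shows that the set $\{|g_{k+1}|>y|g_k|\}$ has density at most $Cq^{-k/2}/y$. Take $y=q^{3L-k/4}$ and sum over $k$. Outside a set of density $C\varepsilon^3$ we obtain, for all $k$,

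$$|g_k(\theta)|\le q^{3Lk-k(k-1)/8}|g(\theta)|. \tag{3}$$

For any function $F$ on the nodes, Newton's interpolation formula gives

$$F(D)g=\sum_{k=0}^{2n+2}F[z_0,\dots,z_k]\,g_k,$$

where brackets denote divided differences. For $F(\zeta)=e^{z\zeta}$ these are at most $|z|^ke^{|z|}/k!\le C$ in modulus. Together with (3), this proves (a).

For (b), let $F$ equal $1$ at $z_0$ and $0$ at the other nodes. Then $F(D)g=e^{i\theta}/2$, and the divided differences $\prod_{l=1}^k(z_0-z_l)^{-1}$ are bounded by $C$. By (3), the terms with $k>K$ contribute $o(1)$. Hence $|g_k(\theta)|\ge1/(CL)$ for some $k\le\min(K,2n+2)$. Finally, $|g_k|\le C\max_{l\le k}|g^{(l)}|$ because $\prod_l(1+|z_l|)\le C$. ∎

A *cell of level $j$* is an interval $I=2\pi q^j[a,a+1)$ with $a\in\mathbf Z$. For $0\ne g\in\mathcal F_j$, we call $I$ *tame* if it contains a point $\theta_0$ such that $g(\theta_0)\ne0$ and $|g|\le e^{CL^2}|g(\theta_0)|$ on the disc $|z-\theta_0|\le8|I|$. Here $C$ is the constant of Lemma 1(a). Applying that lemma to $g(q^j\theta)$, we see that the cells of level $j$ which are not tame have total density at most $C\varepsilon^3$.

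**Lemma 2** *If $I$ is tame for $g$, then $g$ has at most $CL^2$ zeros in $I$. Moreover, for every $\Lambda>0$, the points $\theta\in I$ satisfying*

$$|g^{(k)}(\theta)|\ge\Lambda^k|g(\theta)|\quad\text{for some }1\le k\le K \tag{4}$$

*can be covered by $CL^2$ intervals of length $CL^3/\Lambda$.*

PROOF By Jensen's formula, $g$ has at most $CL^2$ zeros within distance $4|I|$ of $\theta_0$. Let $\delta$ be the smaller of $|I|$ and the distance from $\theta$ to these zeros, and suppose that $\delta>0$.

By (F2), $|g'/g|\le CL^2/\delta$ within distance $\delta/2$ of $\theta$. So $|g|\le e|g(\theta)|$ on a disc of radius $r=\delta/(CL^2)$ about $\theta$. Cauchy's estimate gives $|g^{(k)}(\theta)|\le(ek/r)^k|g(\theta)|$, and (4) then forces $\delta\le CL^3/\Lambda$. Thus either $\theta$ is that close to one of the zeros, or $I$ itself is that short. ∎

### 4.3 Generic points

At $\theta=0$ all odd derivatives of a residual vanish, so each lag can buy two orders of vanishing. The next lemma shows that at most points it buys only one.

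**Lemma 3** *For integers $u,m\ge1$ there is a periodic set $G_{u,m}$, of density at least $1-1/m$, with the following property. For every $\theta\in G_{u,m}$, every real sum $H(\theta)=\sum_{j=0}^{u-1}a_j\cos(\theta/q^j)$ and every positive integer $\kappa\equiv1\pmod4$, some integer $k\in[\kappa,\kappa+u)$ satisfies*

$$|H^{(k)}(\theta)|\ge64^{-mu}\max_j|a_j|q^{-jk}.$$

PROOF Replacing $H$ by $H^{(\kappa-1)}$, we may assume that $\kappa=1$. For $1\le k\le u$ and $0\le j<u$ put

$$b_j=a_jq^{j^2/2-ju},\qquad B_{kj}(\theta)=q^{-(j+k-u)^2/2}\cos(\theta/q^j+k\pi/2).$$

Expanding the squares shows that

$$H^{(k)}(\theta)=q^{(u-k)^2/2}(B\mathbf b)_k,\qquad |a_j|q^{-jk}\le q^{(u-k)^2/2}|b_j|. \tag{5}$$

The absolute row and column sums of $B$ are at most $\sum_{l\in\mathbf Z}2^{-l^2/2}<4$, so $\|B\|\le4$.

The determinant of $B$ is a trigonometric polynomial with top frequency $\sum_jq^{-j}$. By Vandermonde's formula, the corresponding coefficient has modulus

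$$2^{-u}\det\big(q^{-(j-l)^2/2}\big)_{0\le j,l<u}=2^{-u}\prod_{j<l}(1-q^{j-l})\ge8^{-u},$$

because $\prod_{l\ge1}(1-2^{-l})>1/4$. By Jensen's formula, the nonnegative function $\ln(4^u/|\det B|)$ has mean at most $u\ln32$.

Let $G_{u,m}$ be the set where this function is at most $mu\ln32$. Its density is at least $1-1/m$. On this set the least singular value of $B$ is at least $32^{-mu}$. Hence some coordinate of $B\mathbf b$ has modulus at least $u^{-1/2}32^{-mu}\max_j|b_j|$, and (5) completes the proof. ∎

We now fix the parameters. Let $w\equiv1\pmod4$ be an integer in $[M^{3/4},M^{3/4}+4)$. Let $U$ consist of the positive multiples of $w$ up to $3M$, together with $n+1$ if $n+1\le3M$. With $m=4|U|=O(M^{1/4})$, put

$$G=\bigcap_{u\in U}G_{u,m},\qquad\gamma=64^{-3Mm}\ge q^{-CM^{5/4}},\qquad\tau=q^{-M^{3/2}}.$$

Then $\operatorname{dens}G\ge3/4$, and $\varepsilon<\tau=o(\gamma)$. The set $G$ does not depend on the submodel.

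### 4.4 Frequency of flat points

For a residual $f$ let

$$S_v=\{\theta:|f^{(k)}(\theta)|<\tau\ \text{ for }0\le k<v\}.$$

We write $\beta_j(S)$ for the density of the union of the cells of level $j$ that meet $S$.

**Lemma 4** *For every residual and every integer $v\ge1$:*

*(a) $\beta_0(S_v)\le CL^5q^{-v/2}+C\varepsilon^3$;*

*(b) $\beta_0(S_v\cap G)\le q^{-v+CM^{3/4}}$, provided that $v\le3M$.*

PROOF For integers $u\ge1$ and $r\ge0$, consider the operator

$$P=\prod_{j=u}^{u+r-1}(D^2+q^{-2j}).$$

It annihilates the lags $u,\dots,u+r-1$, and the absolute values of its coefficients sum to less than $2$. Hence

$$Pf=H+g,\qquad H(\theta)=\sum_{j<u}a_j\cos(\theta/q^j),\qquad g\in\mathcal F_{u+r},$$

where $|a_0|=\prod_{j=u}^{u+r-1}(1-q^{-2j})\in[2/3,1]$. For $\theta\in S_v$ we have

$$|g^{(k)}(\theta)+H^{(k)}(\theta)|\le2\tau\qquad(0\le k<v-2r). \tag{6}$$

So at these points the slowly oscillating function $g$ must imitate the rapidly oscillating function $H$. We may assume that the set under consideration is nonempty. The estimates below then show that $g\ne0$.

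(a) We may assume that $v\ge3$. Take $u=1$ and $r=\lfloor(v-3)/2\rfloor$, so that $H=a_0\cos\theta$. By (6), on $S_v$ we have $|g|\le2$ and $\max(|g'|,|g''|)\ge1/3$. Thus (4) holds with $\Lambda=1/6$.

A tame cell of level $r+1$ contains $q^{r+1}\ge q^{v/2-1}$ cells of level $0$. By Lemma 2, at most $CL^5$ of them meet $S_v$. Adding the cells that are not tame gives (a).

(b) Take $r=w$, and let $u$ be a positive multiple of $w$ with $u+3w\le v$. Then $u\in U$. For $\theta\in S_v\cap G$, Lemma 3 with $\kappa=w$ provides $k\in[w,w+u)$ such that

$$|H^{(k)}(\theta)|\ge\gamma A,\qquad\text{where }A=\max_j|a_j|q^{-jk}\ge2/3.$$

Since $k<v-2w$, (6) gives

$$|g^{(k)}(\theta)|\ge\gamma A/2,\qquad |g(\theta)|\le uq^{uk}A+2\tau\le2uq^{uk}A.$$

As $k\ge w$, condition (4) holds with

$$\Lambda=q^{-u}\big(\gamma/(4u)\big)^{1/w}\ge q^{-u-C\sqrt M}.$$

Neither $g$ nor $\Lambda$ depends on $\theta$. By Lemma 2, within a tame cell of level $u+w$ the set $S_v\cap G$ meets at most $q^{C\sqrt M}$ cells of level $u$. Writing $\beta_j=\beta_j(S_v\cap G)$, we obtain

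$$\beta_u\le q^{C\sqrt M-w}\beta_{u+w}+C\varepsilon^3.$$

The factor $q^{C\sqrt M-w}$ is at most $1$. The number $s$ of admissible values of $u$ satisfies $sw\ge v-4w$ and $s\le3M^{1/4}$. Iterating,

$$\beta_0\le\beta_w\le q^{s(C\sqrt M-w)}+Cs\varepsilon^3\le q^{-v+CM^{3/4}}.\qquad∎$$

### 4.5 Proof of Theorem 2

Let $f$ be a residual. For $v\ge1$, let $E_v$ be the set of $\theta\in E$ for which $v$ is the least index with $|f^{(v)}(\theta)|\ge\tau$. Clearly $E_v\subseteq S_v$. By Lemma 1(b), and since $\varepsilon<\tau$, the sets $E_v$ with $v\le\min(K,2n+2)$ cover $E$ up to density $C\varepsilon^3$.

On an interval where $|f^{(v)}|\ge\tau$, the measure $\lambda$ of $E$ is at most $2v(\varepsilon/\tau)^{1/v}$. Indeed, if $\lambda>0$, we can choose $\theta_0,\dots,\theta_v\in E$ in this interval with $|\theta_j-\theta_l|\ge|j-l|\lambda/v$. Then

$$\tau/v!\le|f[\theta_0,\dots,\theta_v]|\le\varepsilon(2v/\lambda)^v/v!.$$

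In a cell of level $0$ that is tame for both $f^{(v)}+\tau$ and $f^{(v)}-\tau$, the set $\{|f^{(v)}|\ge\tau\}$ has at most $CL^2$ components, by Lemma 2. Put $L'=L-M^{3/2}=(1-L^{-1/4})L$. For $v\le K$, and for $X=\mathbf R$ or $X=G$, it follows that

$$\operatorname{dens}(E_v\cap X)\le CL^3q^{-L'/v}\beta_0(S_v\cap X)+C\varepsilon^3. \tag{7}$$

When we sum over $v$ below, the terms containing $\varepsilon^3$ total at most $\varepsilon^2$. This is negligible because $\Psi_n\le\Phi_n\le L+1$.

*The minimum partition.* Take $X=G$ and use Lemma 4(b). For $v\le\min(n+1,3M)$, the main term of (7) is at most $q^{-(1-L^{-1/4})\Phi_n+CM^{3/4}}$. The remaining values of $v$ are handled as follows.

- If $n+1\le3M$, apply Lemma 3 to $H=f+x_0$ with $u=n+1$ and $\kappa=1$. It shows that $E_v\cap G$ is empty for $v>n+1$.
- If $n+1>3M$, then $\Phi_n\le2M+1$. For $v>3M$, the inclusion $S_v\subseteq S_{\lfloor3M\rfloor}$ bounds the main term by $q^{-3M+CM^{3/4}}$.

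Since $\Phi_n\ge2M$, in both cases every residual satisfies

$$\operatorname{dens}(E\cap G)\le\alpha:=q^{-(1-CL^{-1/8})\Phi_n}.$$

A union of at most $1/(5\alpha)$ sets $E$ therefore has density at most $1/4+1/5<1/2$. By Section 4.1, for large $p$ that many submodels cannot fit half of the pairs. Theorem 1 supplies the matching upper bound.

*The largest feasible subsystem.* Take $X=\mathbf R$ and use Lemma 4(a). For $v\le2n+2$ we have $\lceil v/2\rceil\le n+1$, and so $v/2+L'/v\ge(1-L^{-1/4})\Psi_n-1/2$. Hence

$$\mu_n(\varepsilon)\le L^Cq^{-(1-L^{-1/4})\Psi_n}.$$

Conversely, let $1\le v\le n+1$. Put $s_j=q^{-2j}$ for $0\le j<v$, $s_v=0$, and $F_\theta(s)=\cos(\theta\sqrt s)$. The function

$$f(\theta)=F_\theta[s_0,\dots,s_v]\prod_{j=1}^v(1-s_j)$$

is a residual with period $2\pi q^{v-1}$. For $|\theta|\le1$, the power series of $F_\theta$ gives

$$|f(\theta)|\le\sum_{l\ge v}\binom lv\frac{\theta^{2l}}{(2l)!}\le2\theta^{2v}.$$

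Thus $\mu_n(\varepsilon)\ge(\varepsilon/2)^{1/(2v)}/(\pi q^{v-1})$. The best choice of $v$ yields $\mu_n(\varepsilon)\ge q^{-\Psi_n}/C$. ∎

### 4.6 Differences with respect to the counting bound

The obvious lower bound for MIN PFS is $N_n\ge1/\mu_n$. For $n\ge M$, Theorem 2 gives

$$N_n=(1/\mu_n)^{\sqrt2+o(1)}.$$

So the largest feasible subsystem, which the greedy strategy of [1] seeks first, is much larger than an average part of an optimal partition.

The lower bound also allows observations to be assigned to submodels with hindsight, whereas Theorem 1 uses only thresholds on one past value. For these series, the freedom to use arbitrary partitions gains nothing to first order in $\ln N_n$.

## 5 An application to the Hénon map

The Hénon series $y_t=1-ay_{t-1}^2+by_{t-2}$ studied in [1] is not covered by Theorem 1 when $b\ne0$. A subpolynomial bound still holds if a small fraction of the data may be left unexplained. The volume argument below is in the spirit of the determinant method of Bombieri and Pila [2].

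**Theorem 3** *Let $y_t=F(y_{t-1},\dots,y_{t-d})$ be a bounded series, where $F$ is a real polynomial. Let $0<\eta<1$, $0<\varepsilon\le1/3$ and $\ell=\ln(1/\varepsilon)$. There is an order $n\le C\ell^{d/(d+1)}$ such that, for all large $p$, all but $\eta p$ of the pairs (1) can be partitioned into at most $\exp(C\ell^{d/(d+1)})$ feasible subsystems. Here $C$ depends only on $F$, $d$, $\eta$ and $\sup|y_t|$.*

PROOF After rescaling we may assume that $|y_t|\le1$. Consider the map that advances the state $(y_t,\dots,y_{t-d+1})$ by one step. Let $\Lambda\ge1$ be a Lipschitz constant for it, in the maximum norm, on the complex polydisc of radius $2$. Put

$$k=\lceil\ell^{1/(d+1)}\rceil,\quad m=2k^d,\quad n=\lceil2m/\eta\rceil,\quad\delta=2^{-d}\varepsilon,\quad r=\Big(\frac\delta{4\sqrt m}\Big)^{2/k}.$$

Choose at most $(C\Lambda^n/r)^d$ states of the series, called centers, so that every state is within $r\Lambda^{-n}/2$ of a center.

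Fix a center $\mathbf c$. For $1\le j\le n$, let $\varphi_j(\mathbf z)$ be the value generated $j$ steps after the state $\mathbf c+\Lambda^{-n}\mathbf z$. For $\mathbf z$ in the unit polydisc, the perturbed state stays within $\Lambda^{j-n}\le1$ of the true one. Thus $|\varphi_j|\le2$ there, and the squares of the coefficients of $\varphi_j$ sum to at most $4$.

Give real polynomials $\varphi=\sum_\alpha c_\alpha\mathbf z^\alpha$ the Euclidean norm defined by $\|\varphi\|^2=\sum_\alpha c_\alpha^2r^{2|\alpha|}$. By the Cauchy–Schwarz inequality,

$$|\varphi(\mathbf z)|\le2^d\|\varphi\|\qquad\text{for }|\mathbf z|_\infty\le r/2. \tag{8}$$

Call $j$ *bad* if $\varphi_j$ is at distance more than $\delta$ from the span of $\varphi_1,\dots,\varphi_{j-1}$.

Suppose that there are $m$ bad indices. The corresponding vectors span a parallelepiped of volume greater than $\delta^m$. The matrix with these columns has norm at most $2\sqrt m$. Keeping only the monomials of degree below $k$ changes it by at most $2\sqrt m\,r^k$ in norm, and leaves a matrix of rank at most $k^d=m/2$. The volume, being the product of the singular values, is therefore at most $(2\sqrt m)^mr^{km/2}=(\delta/2)^m$. This contradiction shows that fewer than $m$ indices are bad.

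Cut time into blocks of length $n$, and assign to each block a center close to the state preceding it. If $j$ is not bad for this center, then by (8) the $j$th value of the block is within $\varepsilon$ of a linear combination of the earlier values. The coefficients depend only on the center and on $j$.

The bad indices make up a fraction less than $m/n\le\eta/2$ of each block, and incomplete blocks are negligible for large $p$. The number of submodels is at most $n(C\Lambda^n/r)^d$, whose logarithm is $O(k^d+\ell/k)=O(\ell^{d/(d+1)})$. ∎

For any bounded Hénon series, $\exp(O(\ln^{2/3}(1/\varepsilon)))$ submodels thus explain 99% of a long record. For $d=1$ and $\eta\le1/2$, Theorem 2 shows that the exponent $d/(d+1)$ cannot be improved.

## 6 Concluding remarks

For typical Chebyshev series, longer memory turns the power law $\varepsilon^{-1/(n+1)+o(1)}$ into a subpolynomial one, but the number of submodels still tends to infinity. To first order in $\ln N_n$, the benefit stops at the order $\sqrt{\ln(1/\varepsilon)/\ln q}$. By Theorem 1, these series are asymptotically the hardest among those generated by polynomial interval maps of the same degree.

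The results concern exact data and unrestricted coefficients. The submodels we construct may have very large coefficients, and we make no claim about their behavior under observation noise. Nor have we estimated how long the series must be for the lower bound to apply.

Two questions remain open. Since $\ln q$ is the topological entropy of $T_q$, does the same law hold for other chaotic polynomial interval maps, with their entropy in place of $\ln q$? And is $2/3$ the true exponent for the Hénon attractor?
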